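# Eigengap-ratio inference for the number of communities with a diverging search range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ding, Zhang, Lan and Tsai (2026) test whether a network has $\mathsf K_0$ communities, against at most $\mathsf K_{\max}$, by comparing a ratio of eigengaps with its analogue for the Gaussian Orthogonal Ensemble (GOE). Their main theorem requires $\mathsf K_{\max}-\mathsf K_0$ to be bounded and $np\gg n^{2/3}\mathsf K^2$, where $p$ is the largest edge probability and $\mathsf K$ is the number of communities. We prove, with an explicit error bound, that the calibration is valid whenever $n^{1+\epsilon}/(np)^3\le \mathsf K_{\max}-\mathsf K_0=\mathrm o(n)$. The upper restriction is sharp. The lower restriction admits bounded ranges when $np\ge n^{1/3+\epsilon}$, and admits every polynomial degree when the range is large. Signal eigenvalues need only be of order $\sqrt{np}$, so $\mathsf K$ may be of order $\sqrt{np}$. We assume that the network has no hubs, and show that the earlier statement fails without an assumption of this kind. The main new tool is a Harnack inequality for the eigenvalue gaps of a deformed GOE matrix, valid at every index.

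*Keywords:* Block models, eigengap-ratio test, gap universality, Harnack inequality, sparse networks

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes. Its diagonal is zero, and the entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$, are independent. In the stochastic block model (SBM) and its degree-corrected and mixed membership versions, the number of communities is $\mathsf K=\operatorname{rank}P$. To test $\mathsf K=\mathsf K_0$ against $\mathsf K_0<\mathsf K\le\mathsf K_{\max}$, Wu et al. (2026) use
$$
\mathbb T=\frac{\lambda_{\mathsf K_0+1}(A)-\lambda_{\mathsf K_{\max}+1}(A)}{\lambda_{\mathsf K_{\max}+1}(A)-\lambda_{\mathsf K_{\max}+2}(A)},\tag{1.1}
$$
with eigenvalues in decreasing order. We set $\mathbb T=\infty$ if the denominator vanishes. Write $p=\max_{i,j}P_{ij}$, and suppose that $\min_{i,j}P_{ij}\asymp p$. Their Theorem 1 asserts that $\mathbb T$ has the same null limit as the corresponding GOE ratio if
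$$
\mathsf K_{\max}-\mathsf K_0=\mathrm O(1),\qquad n^{1/3}p/\mathsf K^2\to\infty,\qquad \min_{\lambda_k(P)\ne0}|\lambda_k(P)|\ge cnp/\mathsf K.\tag{1.2}
$$
The first condition is restrictive when $\mathsf K$ diverges, because the user must then know $\mathsf K$ in advance up to a bounded error. This paper determines how far it can be relaxed, and weakens the other two conditions as well.

### 1.1 Summary of related literature

Sequential tests for $\mathsf K$ were developed by Lei (2016), Han, Yang and Fan (2023) and Jin et al. (2023), among others. Ratios of edge eigengaps go back to Onatski (2009) in factor models.

For a bounded range, the law of $\mathbb T$ is a question of edge universality. Hwang, Lee and Yang (2020) treat the centered balanced SBM with $np\ge n^{1/3+\epsilon}$. Huang and Yau (2022) and He, Huang and Wang (2025) reach $np\ge n^\epsilon$ for the Erdős–Rényi graph. Alt et al. (2020) allow general variances in dense matrices whose mean has bounded norm. General criteria for edge universality are given by Landon and Yau (2017) and Bourgade and Huang (2026).

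For a diverging range, the denominator of $\mathbb T$ is a single gap with a prescribed index between the edge and the bulk. Single bulk gaps were studied by Erdős and Yau (2015) and Zhang (2025). For generalized Wigner matrices, the relaxation estimates of Bourgade (2022) also reach intermediate indices; see Benigni and Lopatto (2022). These are the closest results to ours. They concern centered dense matrices with a semicircular spectrum, whereas $A$ may be sparse, have a non-semicircular spectrum, and have a mean of diverging norm and rank.

| Result | Model | Degree | $\mathsf K_{\max}-\mathsf K_0$ |
|---|---|---|---|
| Wu et al. (2026) | $\mathsf K\ll n^{-1/3}\sqrt{np}$ | $np\gg n^{2/3}$ | bounded |
| Hwang et al. (2020) | centered balanced SBM | $np\ge n^{1/3+\epsilon}$ | largest eigenvalue only |
| He et al. (2025) | Erdős–Rényi | $np\ge n^\epsilon$ | bounded |
| This paper | $\mathsf K\le c\sqrt{np}$ | $np\ge n^\epsilon$ | from $n^{1+\epsilon}/(np)^3$ to $\mathrm o(n)$ |

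*Table 1. Ranges of validity. The bounds on $\mathsf K$ refer to the signal condition in (1.2).*

### 1.2 An overview of the results and the method

Theorem 1 bounds the Kolmogorov distance between $\mathbb T$ and its GOE analogue. Theorem 2 shows that this distance need not vanish when $\mathsf K_{\max}\asymp n$. Corollary 2 shows that sequential estimation works with a crude deterministic choice of $\mathsf K_{\max}$.

The proof follows the three-step strategy of Erdős, Schlein and Yau (2011): a local law, a comparison with a matrix having a small Gaussian component, and a relaxation estimate. Our relaxation step does not use Dyson Brownian motion. An integration by parts along the rotation of two eigenvectors shows that the effect of any perturbation of small norm on the gaps is dominated by that of a small dilation. A ratio of gaps does not see dilations.

## 2 The testing procedure

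Let $W$ be an $n\times n$ GOE matrix, so that $\operatorname{Var}W_{ij}=(1+\delta_{ij})/n$. For $1\le a<b<n$, define
$$
\mathbb T_W(a,b)=\frac{\lambda_a(W)-\lambda_b(W)}{\lambda_b(W)-\lambda_{b+1}(W)} .
$$

**Algorithm 1.** Fix a level $\alpha\in(0,1)$ and a deterministic $\mathsf K_{\max}$.

1. For $\mathsf K_0=1,2,\dots$, compute $\mathbb T$ and the $(1-\alpha)$ quantile $c_\alpha$ of $\mathbb T_W(1,\mathsf K_{\max}-\mathsf K_0+1)$.
2. Let $\widehat{\mathsf K}$ be the first $\mathsf K_0<\mathsf K_{\max}$ with $\mathbb T\le c_\alpha$. If there is none, let $\widehat{\mathsf K}=\mathsf K_{\max}$.

This is the procedure of Wu et al. (2026), without their preliminary estimate of $\mathsf K_{\max}$ by parallel analysis.

## 3 Theoretical results

For a vector $v$, let $[v]$ be the diagonal matrix with diagonal $v$. Functions of vectors act entrywise. The Kolmogorov distance is denoted by $d_{\rm Kol}$.

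### 3.1 Null distribution of $\mathbb T$

Put $d=np$ and $S_{ij}=P_{ij}(1-P_{ij})/d$. Let $x\in(0,\infty)^n$ attain
$$
E_0=\min_{x>0}\max_i\{1/x_i+(Sx)_i\}.
$$
When $S$ has positive entries, the minimizer is unique, and the optimality conditions of this convex problem give
$$
1/x+Sx=E_0\mathbf 1,\qquad \|[x]S[x]\|=1.\tag{3.1}
$$
The choice $x=\mathbf 1$ shows that $E_0\le2$, so $x_i\ge1/2$. Define the normalized signal $\Theta=d^{-1/2}[x]^{1/2}P[x]^{1/2}$, and let $\Pi$ be the orthogonal projection onto the range of $P$. For constants $\tau,\mu\in(0,1)$, we assume:

- **(C1)** $\tau p\le P_{ij}\le1-\tau$ for all $i,j$.
- **(C2)** $\max_ix_i\le1/\tau$.
- **(C3)** $\Theta$ has no eigenvalue in $[1-\tau,1+\tau]$.
- **(C4)** Either $p\le\mu$ or $\max_i\Pi_{ii}\le\mu$.

Let $\mathsf K_+$ be the number of eigenvalues of $\Theta$ above $1$. We show in Lemma S.9 that exactly $\mathsf K_+$ eigenvalues of $A$ separate from the top of the bulk. The rank of $P$ is not restricted.

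**Theorem 1.** *For every $\tau\in(0,1)$ there are $\mu,c,C>0$ such that the following holds under (C1)–(C4). Let $\mathsf K_+\le\mathsf K_0<\mathsf K_{\max}$ be deterministic, and put $a=\mathsf K_0-\mathsf K_++1$ and $b=\mathsf K_{\max}-\mathsf K_++1$. If*
$$
n^{1+\tau}/(np)^3\le b\le cn,\tag{3.2}
$$
*then*
$$
d_{\rm Kol}\big(\mathbb T,\mathbb T_W(a,b)\big)\le C\{n^{-c}+(b/n)^{2/3}\}.\tag{3.3}
$$
*More precisely, $d_{\rm Kol}(\mathbb T,\varpi\mathbb T_W(a,b))\le Cn^{-c}$ for a deterministic $\varpi$ with $|\varpi-1|\le C(b/n)^{2/3}$.*

The null hypothesis $\mathsf K_+=\mathsf K_0$ is the case $a=1$.

**Corollary 1.** *Assume (C1) and (C2). There is $C_0=C_0(\tau)$ with the following property. If every nonzero eigenvalue of $P$ has modulus at least $C_0\sqrt{np}$, then Theorem 1 applies and $\mathsf K_+$ is the number of positive eigenvalues of $P$. In particular, if $P$ is also positive semidefinite and $\mathsf K=\mathsf K_0$, the GOE calibration is asymptotically exact whenever*
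$$
n^{1+\tau}/(np)^3\le\mathsf K_{\max}-\mathsf K_0=\mathrm o(n).
$$

Under the signal condition in (1.2), the corollary requires only $\mathsf K\le (c/C_0)\sqrt{np}$. In dense networks this is $\mathsf K\le c'n^{1/2}$, compared with $\mathsf K\ll n^{1/6}$ in (1.2). For positive semidefinite $P$ no larger order is possible, since $\operatorname{Tr}P\le np$ implies $\mathsf K_+\le\sqrt{np}/\tau$.

The restriction to a range of size $\mathrm o(n)$ cannot be removed.

**Theorem 2.** *Consider an SBM $P_{ij}=pQ_{g_ig_j}$, where $Q$ is fixed, has positive entries and has largest entry $1$. Suppose that the community proportions converge to $\pi_k>0$, and that $n^{-1+\epsilon}\le p\to p_\infty<1$. Assume that the numbers $s_k=\sum_l\pi_lQ_{kl}(1-p_\infty Q_{kl})$ are not all equal. Then there is $\kappa_0>0$ such that, if $\mathsf K_0=\mathsf K_+$ and $\mathsf K_{\max}/n\to\kappa\in(0,\kappa_0)$,*
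$$
\liminf_{n\to\infty}d_{\rm Kol}\big(\mathbb T,\mathbb T_W(1,b)\big)>0 .
$$

**Remark 1.** Condition (C2) excludes hubs. It is the edge version of the boundedness assumption of Ajanki, Erdős and Krüger (2017b). It holds when $S$ has equal row sums, for SBMs with finitely many communities of positive proportions, and for balanced planted partitions with any number of communities. Section S.2 gives a criterion that also covers degree corrections. It also gives a rank-one example that satisfies (1.2) but has $\mathbb T\to\infty$. Thus Theorem 1 of Wu et al. (2026) needs an additional assumption of this kind.

**Remark 2.** Negative eigenvalues of $P$ produce no outliers at the top of the spectrum. If $P$ has $\mathsf K_-$ of them in Corollary 1 and $\mathsf K_0=\mathsf K$, the correct reference is $\mathbb T_W(\mathsf K_-+1,b)$. The proofs apply unchanged to $(-A,-P)$, with the same $S$ and $x$, so $\mathsf K_-$ can be tested at the lower edge.

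### 3.2 Power and the sequential estimator

**Corollary 2.** *Assume (C1)–(C4), with $\mu$ as in Theorem 1, and let*
$$
2\max\{\mathsf K_+,\,n^{1+\tau}/(np)^3\}\le\mathsf K_{\max}\le n^{1-\tau}.
$$
*With probability $1-\mathrm o(1)$, Algorithm 1 rejects all $\mathsf K_0<\mathsf K_+$ simultaneously. Moreover, $\mathbb P(\widehat{\mathsf K}=\mathsf K_+)=1-\alpha+\mathrm o(1)$.*

For example, take $np\ge n^{1/10}$ and $P$ positive semidefinite in Corollary 1. The single choice $\mathsf K_{\max}=\lfloor n^{3/4}\rfloor$ then works for every admissible $\mathsf K$.

## 4 Concluding remarks

The GOE calibration tolerates search ranges of size $\mathrm o(n)$ and in general no larger, and a wider range extends our guarantee to sparser networks. Three cases are not treated here. They are ranges below $n^{1+\epsilon}/(np)^3$, a data-dependent $\mathsf K_{\max}$, and eigenvalues of $\Theta$ that tend to $1$. We do not claim that the lower bound in (3.2) is necessary; for the Erdős–Rényi graph it is not (He et al., 2025).

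---

# SUPPLEMENTARY MATERIAL

Constants depend only on $\tau$, and $n$ is large. An event holds with very high probability (w.v.h.p.) if its complement has probability $\mathrm O(n^{-D})$ for every $D$. We write $Y\prec y$ if $|Y|\le n^\xi y$ w.v.h.p. for every $\xi>0$. Such bounds are uniform in deterministic parameters. By a net argument, the resolvent bounds below hold simultaneously in the spectral parameter. They pass to expectations because all variables involved have polynomially bounded moments.

For a matrix $B$, put $\langle B\rangle=n^{-1}\operatorname{Tr}B$ and $B_{vw}=v^\top Bw$, and let $\operatorname{dg}B$ be its diagonal as a vector. Set
$$
q=\sqrt d,\qquad \varphi=d^{-1}+(nd)^{-1/4},\qquad \rho_j=(j/n)^{1/3},\qquad \Delta_j=1/(n\rho_j).
$$
Let $\gamma_j$ be the upper $j/n$ quantile of the semicircle law, and let $m_{\rm sc}$ be the Stieltjes transform of that law. For $j\le k\le n/2$, we have $2-\gamma_j\asymp\rho_j^2=j\Delta_j$ and $\gamma_j-\gamma_k\asymp(k-j)\Delta_k$. Erdős, Yau and Yin (2012) proved that
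$$
\lambda_j(W)-\gamma_j\prec\Delta_j\quad(j\le n/2),\qquad \langle(W-z)^{-1}\rangle-m_{\rm sc}(z)\prec\frac1{n\operatorname{Im}z},\tag{S.1}
$$
the latter for $|z|\le5$ and $\operatorname{Im}z\ge n^{-1+\xi}$.

## S.1 Technical proofs

Write $A/q=R+H$ with $R=\mathbb EA/q$. For $0\le s\le n^{-1/4}$ and an independent GOE matrix $W$, put
$$
c_{ij}(s)=\{1-s/(nS_{ij})\}^{1/2},\qquad V_s=R+(c_{ij}(s)H_{ij})_{i,j},\qquad X_s=V_s+\sqrt s\,W.
$$
Thus $X_0=A/q$, and the mean and off-diagonal variances of $X_s$ do not depend on $s$. For these matrices let $\nu_j=\lambda_{\mathsf K_++j}$. For multiples of a GOE matrix let $\nu_j=\lambda_j$.

### S.1.1 Proof of Theorem 1

The proof has five steps and uses the lemmas of Section S.1.4. Step I locates the eigenvalues relative to $\nu_b$. Step II inserts a Gaussian component. Step III splits the difference from a GOE spectrum into two parts, and Step IV removes both. Step V returns to $\mathbb T$.

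Abbreviate $\rho=\rho_b$ and $\Delta=\Delta_b$. Condition (3.2) gives
$$
d\rho\ge n^{\tau/3},\qquad \varphi\le2n^{-\tau/12}\rho.\tag{S.2}
$$
Let $c_1=\tau/10^4$. Put $\ell=n^{2c_1}$ if $b\le n^{c_1}$, and $\ell=n^{c_1/100}$ otherwise. Set
$$
\sigma=\ell\Delta,\qquad t=n\sigma^2\le\ell^2n^{-1/3}.
$$
Let $\mathcal P$ consist of the pair $(b,b+1)$, together with $(a,b)$ if $b-a\le\ell$. Define
$$
\mathbf g=\big(\log(\nu_j-\nu_k+\Delta/\ell)\big)_{(j,k)\in\mathcal P}.
$$
Throughout, $f:\mathbb R^{\mathcal P}\to[0,1]$ is smooth with $k$-th derivatives of size $\mathrm O(\ell^{k/8})$. The constant $c_0$, the edge $E_*$, the density $\varrho$ and the map $\Upsilon$ are those of Lemma S.9. We may assume $b\le c_0n/4$.

**Step I.** We claim that, for $X_0$ and $V_t$, w.v.h.p. and for all $1\le j\le c_0n$,
$$
\big|(\nu_j-\nu_b)-\{\Upsilon(\gamma_j)-\Upsilon(\gamma_b)\}\big|\le\ell^{3/4}\Delta+\ell^{-40}|\gamma_j-\gamma_b|.\tag{S.3}
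$$

Suppose first that $b\le n^{c_1}$. Since $\varphi\rho_j\le(\varphi/\rho)(\rho^2+\rho_j^2)$, Lemma S.9(iii) bounds the left side by $\mathrm O_\prec(\rho^2+(\varphi/\rho)|\gamma_j-\gamma_b|)$. This suffices, by (S.2) and $\rho^2=b\Delta\le\ell^{1/2}\Delta$.

Now let $b>n^{c_1}$. If $j\notin[b/2,2b]$, then $|\gamma_j-\gamma_b|\asymp\rho_{j\vee b}^2$, and Lemma S.9(iii) gives the sufficient bound $\mathrm O_\prec((b^{-2/3}+\varphi/\rho)|\gamma_j-\gamma_b|)$. For $j\in[b/2,2b]$, put $\mathcal N_0(E)=n\int_E^{E_*}\varrho$. Lemma S.9(ii) gives
$$
\mathcal N_0(\nu_j)-\mathcal N_0(\nu_b)=j-b+\mathrm O_\prec(1+n\varphi|\nu_j-\nu_b|).
$$
In this region $\varrho\asymp\rho$ and $|\varrho'|\le C/\rho$. The shift $\delta=\nu_b-\Upsilon(\gamma_b)$ is $\mathrm O_\prec(\Delta+\varphi\rho)$, so
$$
\mathcal N_0(\Upsilon(\gamma_j)+\delta)-\mathcal N_0(\nu_b)=(j-b)\{1+\mathrm O_\prec(b^{-1}+\varphi/\rho)\}.
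$$
Subtracting and dividing by $n\rho$ bounds the left side of (S.3) by $\mathrm O_\prec(\Delta+(\varphi/\rho)|\gamma_j-\gamma_b|)$. This proves the claim. By (S.1), it also holds for $W$, with $\Upsilon$ the identity.

**Step II.** We prove
$$
|\mathbb Ef(\mathbf g(X_0))-\mathbb Ef(\mathbf g(X_t))|\le\ell^{-1/2}.\tag{S.4}
$$
We use regularized eigenvalues, an idea taken from Landon, Lopatto and Marcinek (2020). Let $G$ be the resolvent of $X_s$, $s\le t$. By Lemma S.9, $\nu_j-E_*\prec\rho^2$ for $j\le b+4$. Lemma S.8 at height $n^\xi\Delta$ then gives
$$
\sum_k\frac{\Delta^2}{(\lambda_k-E)^2+\Delta^2}\prec1,\qquad \nu_{b+4}-\Delta\le E\le E_*+c_0/2.\tag{S.5}
$$
For $E\ge\nu_1$ we used monotonicity in $E$, and the fact that the outliers contribute $\mathrm O(n\Delta^2)$.

Put $\eta=\Delta/\ell^2$ and
$$
\mathcal N(E)=\sum_k\chi_0\Big(\frac{\lambda_k-E}\eta\Big),\qquad \chi_0(y)=\frac12+\frac2\pi\arctan y-\frac1\pi\arctan\frac y2 .
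$$
The function $\chi_0$ increases from $0$ to $1$ and has tails $\mathrm O(|y|^{-3})$. Let $\psi$ be smooth and nondecreasing, equal to $0$ below $-1/4$ and to $1$ above $1/4$. With $I=[E_*-r/2,E_*+r/2]$, the energy range of Lemma S.8, define
$$
\tilde\nu_j=\min I+\int_I\psi\big(\mathcal N(E)-\mathsf K_+-j+\tfrac12\big)\,dE,\qquad j\le b+1.
$$
By (S.5) and the cubic tails, the integrand is w.v.h.p. $1$ for $E\le\nu_j-n^\xi\eta$ and $0$ for $E\ge\nu_j+n^\xi\eta$. Hence $\tilde\nu_j-\nu_j\prec\eta$. The $\tilde\nu_j$ are ordered, so substituting them in $f(\mathbf g)$ gives a smooth function $F$ of the matrix, with $F-f(\mathbf g)\prec\ell^{-7/8}$.

For $|E-\nu_j|\prec\eta$ and $z\in\{E+i\eta,E+2i\eta\}$, Lemmas S.6 and S.8 and (S.5) give
$$
G_{ik}\prec\ell^2,\quad \operatorname{Im}G_{vw}\prec\ell^2\rho,\quad \frac1{n^2}\sum_{i,k}|G_{ik}|^2\prec\ell^4\rho^2,\quad G_{ii}-m_i\prec\ell^2\rho+\frac1q .\tag{S.6}
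$$
Here $v,w$ are real deterministic vectors that are coordinate vectors or have norm $\mathrm O(\sqrt p)$, and the $m_i$ are real, bounded and deterministic. The last bound follows by integrating $|\partial_yG_{ii}(E+iy)|\le\operatorname{Im}G_{ii}/y\prec1/(ny^2)$ down from height $n^\xi\Delta$.

Let $\partial_{ik}$ be the derivative in the symmetric entry $(i,k)$. Then
$$
\partial_{ik}\mathcal N(E)=\frac{2}{\pi(1+\delta_{ik})}\operatorname{Im}\{2G_{ik}(E+i\eta)-G_{ik}(E+2i\eta)\},
$$
so $\partial_{ik}^m\mathcal N\prec\ell^{2m}\rho$. Each derivative of $F$ in a variable $\tilde\nu_j$ costs at most $C/\eta$, and comes with an integral over a set of length $\mathrm O_\prec(\eta)$. Therefore $\partial^m_{ik}F\prec\ell^{2m}\rho$, and the terms with two or more differentiated factors $\mathcal N$ are $\mathrm O_\prec(\ell^{2m}\rho^2)$.

Apply the cumulant expansion (S.15) to $\frac d{ds}\mathbb EF(X_s)$. The off-diagonal second-order terms cancel, because $c_{ik}c_{ik}'S_{ik}=-1/(2n)$. With bounded deterministic coefficients $a^{(m)}_{ik}$ and a large fixed $m_0$,
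$$
\frac d{ds}\mathbb EF=\frac1n\sum_i\mathbb E\partial_{ii}^2F+\sum_{m=3}^{m_0}\frac1{nq^{m-2}}\sum_{i\ne k}a^{(m)}_{ik}\,\mathbb E\partial_{ik}^mF+\mathrm O(n^{-1}).
$$
To justify the remainder, change one entry by at most $n^\xi/q$. By interlacing and Weyl's inequality, $\nu_j$ stays in $[\nu_{j+2},E_*+c_0/4]$, and the sum in (S.5) changes by $\mathrm O(1)$. The bound $G_{ik}\prec\ell^2$, valid for all $E\in I$, persists by the resolvent expansion. So $\partial^m_{ik}F\prec\ell^{2m}$ still holds, which suffices for large $m_0$.

The diagonal term and the terms with $m\ge4$ are $\mathrm O_\prec(\ell^8n\rho/d)$. For $m=3$, the only term not already seen to carry $\rho^2$ involves
$$
\frac1{n^2}\sum_{i\neq k}a^{(3)}_{ik}\operatorname{Im}(G_{ik}^3+3G_{ii}G_{kk}G_{ik})=\frac3{n^2}\sum_{i\ne k}a^{(3)}_{ik}m_im_k\operatorname{Im}G_{ik}+\mathrm O_\prec\big(\ell^6\rho(\rho+q^{-1})\big),
$$
where we used (S.6). For fixed $i$, the average over $k$ on the right is $q^{-1}\operatorname{Im}G_{e_iv}$ for a deterministic $v$ with $\|v\|\le C\sqrt p$. It is therefore $\mathrm O_\prec(\ell^2\rho/q)$. Altogether,
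$$
t\,\Big|\frac d{ds}\mathbb EF\Big|\prec t\,\ell^8\,\frac{n\rho}q\Big(\rho+\frac1q\Big)=\ell^{10}\Big(\frac1q+\frac1{d\rho}\Big).
$$
By (S.2), this proves (S.4).

**Step III.** Let $W'$ be a further independent GOE matrix, and let $\varsigma=\Upsilon'(\gamma_b)$ be computed for $X_0$. Put $N=n+\mathsf K_+$ and define two decreasing vectors in $\mathbb R^N$:

- $v$ consists of the $n$ numbers $\{\lambda_j(V_t)-\nu_b(V_t)\}/\sigma$, followed by $\mathsf K_+$ copies of $-n^{10}$;
- $v'$ consists of $\mathsf K_+$ copies of $n^{10}$, followed by the $n$ numbers $\varsigma\{\lambda_j(W')-\lambda_b(W')\}/\sigma$.

Both vanish at position $\mathsf K_++b$. Let $Z$ be an $N\times N$ GOE matrix with off-diagonal variance $1$. By the Schur complement formula, the artificial coordinates move the remaining eigenvalues of $[v]+Z$ and $[v']+Z$ by at most $n^{-5}$, w.v.h.p. Up to this error and a translation, the eigenvalues in positions $\mathsf K_++j$ have the laws of $\nu_j(X_t)/\sigma$ and $\nu_j(\varsigma W'+\sqrt tW)/\sigma$, respectively.

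For $k=\mathsf K_++j$ with $1\le j\le c_0n$, (S.3) and Taylor's formula for $\Upsilon$ give
$$
|v_k-v'_k|\le C\ell^{-1/4}+C(\ell^{-40}+\sigma|v_k'|)\,|v_k'| .
$$
Decreasing $c_0$ if necessary, the coefficient of the last $|v'_k|$ is at most $1/2$. At all other positions, $v_k$ and $v_k'$ have the same sign and moduli in $[c/\sigma,n^{10}]$, by Lemma S.9. Also $\sigma\sqrt N\log n\le\ell^{-40}$. Hence, w.v.h.p., there is a vector $v''=(e^{\mathsf c_k}v_k')_k$ with
$$
\|v-v''\|_\infty\le h:=C\ell^{-1/4},\qquad |\mathsf c_k|\le C\ell^{-40}\big\{1+N^{-1/2}\min(|v_k'|,|v_k''|)\big\}.\tag{S.7}
$$

**Step IV.** We verify hypothesis (S.11) of Lemma S.2 at the vectors $e^{\pm h}v'$, with $L=\ell^4$. Put $\varsigma_1=e^{\pm h}\varsigma$ and $\varsigma_2=(\varsigma_1^2+t)^{1/2}$. Then $\varsigma_1W'+\sqrt tW=\varsigma_2W''$ for a GOE matrix $W''$. Choose
$$
y=\{\varsigma_2\gamma_b-\varsigma_1\lambda_b(W')\}/\sigma .
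$$
By (S.1), the eigenvalues occurring in $\mathcal P$ are within $\mathrm O_\prec(1)$ of $y$. The trace of the resolvent at $y+i$ is
$$
\frac t{\sigma\varsigma_2}\Big\{-\frac{\gamma_b}2+\mathrm O_\prec(\ell^{1/2}\rho)\Big\}+\mathrm O_\prec(n^{-1}).
$$
Since $\varsigma_2-\varsigma_1-t/(2\varsigma_2)=\mathrm O(t^2)$ and $t^2/\sigma=\ell^3/b$, the sum of $y+i$ and this trace is $\mathrm O_\prec(\ell^3)$. These bounds pass to conditional expectations given $W'$, which proves (S.11).

Write $f$ as a difference of two coordinatewise nondecreasing functions with gradients $\mathrm O(\ell^{1/8})$, one of them linear. For either function, let $\Phi(w)$ be its expectation over $Z$, evaluated at the regularized logarithmic gaps of $\sigma([w]+Z)$. Lemma S.1 and (S.7) give
$$
\Phi(e^{-h}v'')-C\ell^{-1/8}\le\Phi(v)\le\Phi(e^hv'')+C\ell^{-1/8}.
$$
Lemma S.2 gives $\Phi(e^{\pm h}v'')=\Phi(e^{\pm h}v')+\mathrm O(\ell^{-11})$. Averaged over $W'$, the last quantity is an expectation for $\varsigma_2W''$. Replacing $\varsigma_2$ by $\varsigma$ changes $\mathbf g$ by $\mathrm O(h)$. Together with (S.4), we obtain
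$$
|\mathbb Ef(\mathbf g(X_0))-\mathbb Ef(\mathbf g(\varsigma W))|\le C\ell^{-1/8}.\tag{S.8}
$$

**Step V.** By Lemma S.3(ii), the gaps of $\varsigma W$ indexed by $\mathcal P$ exceed $4\ell^{-1/2}\Delta$ with probability $1-\mathrm O(\ell^{-1/4})$. By (S.8), those of $X_0$ exceed $\ell^{-1/2}\Delta$ with probability $1-\mathrm O(\ell^{-1/8})$. On these events, deleting $\Delta/\ell$ from $\mathbf g$ changes it by $\mathrm O(\ell^{-1/2})$. Define
$$
\varpi=\frac{\Upsilon(\gamma_a)-\Upsilon(\gamma_b)}{(\gamma_a-\gamma_b)\Upsilon'(\gamma_b)}=1+\mathrm O(\gamma_a-\gamma_b).\tag{S.9}
$$
If $b-a\le\ell$, both gaps in $\mathbb T$ occur in $\mathbf g$, and $\varpi=1+\mathrm O(\sigma)$. If $b-a>\ell$, (S.3) shows that the numerators for $X_0$ and $\varsigma W$ are $\varpi\varsigma(\gamma_a-\gamma_b)$ and $\varsigma(\gamma_a-\gamma_b)$, up to factors $1+\mathrm O(\ell^{-1/4})$.

In both cases, apply (S.8) to a smoothed step of width $\ell^{-1/8}$. The Lévy distance between $\log\mathbb T$ and $\log(\varpi\mathbb T_W(a,b))$ is then $\mathrm O(\ell^{-1/8})$. The latter variable has density at most $2$, by Lemma S.3(i). Both assertions of the theorem follow. ∎

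### S.1.2 Proof of Theorem 2

Corollary 1 and Section S.2 show that Theorem 1 applies. The empirical spectral distribution of $X_0$ converges to the symmetric law determined by the limiting block variance profile. Its density $\varrho_\infty$ is continuous, and real analytic where it is positive (Ajanki, Erdős and Krüger, 2017a). Its second and fourth moments are $\sum_k\pi_ks_k$ and $2\sum_k\pi_ks_k^2$. As the $s_k$ are not all equal, it is not a semicircle law of any scale.

By Lemma S.9 and Vitali's theorem, $\Upsilon$ converges near $2$ to a holomorphic map $\Upsilon_\infty$. This map sends semicircle quantiles to quantiles of $\varrho_\infty$. If it were affine, $\varrho_\infty$ would agree near its edge with a shifted and scaled semicircle probability density. By analyticity and continuity the two would agree on the whole support of the latter, which has mass one. This was excluded above.

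Consequently, the analytic function
$$
\gamma\mapsto\frac{\Upsilon_\infty(2)-\Upsilon_\infty(\gamma)}{(2-\gamma)\Upsilon_\infty'(\gamma)}
$$
is not identically $1$. It therefore differs from $1$ in a punctured neighborhood of $2$. For small $\kappa>0$, (S.9) shows that $\log\varpi$ has a nonzero limit.

By (S.1), Lemma S.3(ii) and Markov's inequality, $\log\mathbb T_W(1,b)$ is tight after a deterministic centering. If $d_{\rm Kol}(\varpi\mathbb T_W,\mathbb T_W)\to0$ along a subsequence, all intervals of length $|\log\varpi|$ would have vanishing probability. This contradicts tightness, and the last assertion of Theorem 1 completes the proof. ∎

### S.1.3 Proofs of Corollaries 1 and 2

By Ostrowski's theorem, $\lambda_k(\Theta)$ is $\lambda_k(P)/q$ times a factor in $[1/2,1/\tau]$. For $C_0\ge4$, this gives (C3) and identifies $\mathsf K_+$. Further, $\Pi_{ii}\le(P^2)_{ii}/(C_0^2np)\le C_0^{-2}$, which gives (C4) for large $C_0$. This proves Corollary 1.

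For Corollary 2, note that $b\asymp\mathsf K_{\max}$ satisfies (3.2). By Lemma S.9 and (S.3), w.v.h.p. the numerator of $\mathbb T$ for $X_0$ is at least $c_0/2$ for all $\mathsf K_0<\mathsf K_+$, and the common denominator is at most $\ell\Delta$. All these statistics thus exceed $cb/(\ell\rho^2)\ge n^{\tau/2}\mathsf K_{\max}$. By (S.1) and Lemma S.3(ii), all their critical values are at most $n^{\tau/4}\mathsf K_{\max}$. At $\mathsf K_0=\mathsf K_+$, Theorem 1 gives acceptance probability $1-\alpha+\mathrm o(1)$. ∎

### S.1.4 Supporting lemmas

#### Gaps of a deformed GOE matrix

In the next two lemmas, $Z$ is an $N\times N$ GOE matrix with $\operatorname{Var}Z_{ij}=1+\delta_{ij}$, and $V$ is deterministic and symmetric. Let $\lambda_j,u_j$ be the eigenpairs of $V+Z$, and write $B^{jk}=u_j^\top Bu_k$. Fix at most two pairs $j<k$, a number $\eta_0>0$, and a smooth $f$ with $\|\nabla f\|_\infty\le1$. Define
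$$
\Phi(V)=\mathbb Ef\big((\log(\lambda_j-\lambda_k+\eta_0))_{(j,k)}\big).
$$
The rotations below are those that generate the eigenvector flow of Bourgade and Yau (2017). Trading a perturbation against a dilation is modelled on the parabolic Harnack inequality of Li and Yau (1986).

**Lemma S.1 (Harnack inequality).** *For every deterministic symmetric $B$ and $j\ne k$,*
$$
\mathbb E[B^{jj}-B^{kk}\mid\lambda]=(\lambda_j-\lambda_k)\,\mathbb E[B^{jk}V^{jk}\mid\lambda].\tag{S.10}
$$
*If $f$ is coordinatewise nondecreasing and $\|V-V'\|\le h\le1$, then*
$$
\Phi(e^{-h}V')-4h\le\Phi(V)\le\Phi(e^hV')+4h.
$$

*Proof.* Given the eigenvalues, the eigenvector matrix, with random signs, has density proportional to $\exp(\frac12\sum_l\lambda_lV^{ll})$ with respect to Haar measure. Consider the infinitesimal rotation $\dot u_j=u_k$, $\dot u_k=-u_j$. The derivative of $B^{jk}$ is $B^{kk}-B^{jj}$, and that of the log density is $(\lambda_j-\lambda_k)V^{jk}$. Invariance of Haar measure gives (S.10).

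Along a smooth path $V_\alpha$, first-order perturbation theory and (S.10) yield
$$
\frac d{d\alpha}\Phi(V_\alpha)=\sum_{(j,k)}\mathbb E\big[w_{jk}\,\dot V_\alpha^{jk}V_\alpha^{jk}\big],\qquad w_{jk}=\frac{\lambda_j-\lambda_k}{\lambda_j-\lambda_k+\eta_0}\,\partial_{(j,k)}f.\tag{$*$}
$$
For nondecreasing $f$ we have $0\le w_{jk}\le1$. Take $V_\alpha=e^{\alpha h}\{V+\alpha(V'-V)\}$. Then
$$
\dot V_\alpha^{jk}V_\alpha^{jk}\ge h(V_\alpha^{jk})^2-eh|V_\alpha^{jk}|\ge-2h.
$$
Integration over $[0,1]$ gives the upper bound. Applying it to the pair $(e^{-h}V',e^{-h}V)$ gives the lower bound. ∎

The next lemma handles perturbations that are small relative to the distance from the gap. Its moving spectral parameter is in the spirit of the characteristics used by Bourgade (2022).

**Lemma S.2.** *Let $L\ge\log N$ and $N^{-1}\le\epsilon\le L^{-7}$. Let $v\in\mathbb R^N$ be decreasing and vanish at one of the indices occurring in $\Phi$. Let $\tilde v_l=e^{\mathsf c_l}v_l$, with $\|v\|_\infty,\|\tilde v\|_\infty\le N^{11}$ and*
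$$
|\mathsf c_l|\le\epsilon\{1+N^{-1/2}\min(|v_l|,|\tilde v_l|)\}.
$$
*Suppose that, for some real $y$ and all indices $j$ occurring in $\Phi$,*
$$
|\mathbb E\lambda_j([v]+Z)-y|\le L,\qquad \big|y+i+\mathbb E\operatorname{Tr}([v]+Z-y-i)^{-1}\big|\le L.\tag{S.11}
$$
*Then $|\Phi([\tilde v])-\Phi([v])|\le C\epsilon L^7$ for large $N$.*

*Proof.* Put $D=[\mathsf c]$ and $V=e^{\alpha D}[v]$ for $0\le\alpha\le1$. Starting from the given $y$, solve the Lipschitz differential equation
$$
\dot y=\mathbb E\operatorname{Re}\operatorname{Tr}DG,\qquad G=(V+Z-z)^{-1},\quad z=y+i.
$$
Define
$$
Y=\operatorname{Im}G=GG^*,\qquad B=DV-\dot y,\qquad \Omega=z+\operatorname{Tr}G,\qquad \zeta=\operatorname{Tr}DG-\dot y.
$$
We work up to the first $\alpha$ at which one of the quantities in (S.11) reaches $2L$. Below, $\|\cdot\|_4$ and $\|\cdot\|_2$ are moment norms.

*Moment bounds.* We have $\|G\|\le1$ and $\|G\|_{\rm HS}^2\le|\Omega|$. The Gaussian Poincaré inequality in $L^4$ gives $\|\Omega\|_4\le2L+C\|\Omega\|_4^{1/2}$, so $\|\Omega\|_4\le CL$. The path preserves the signs of the $v_l$, so Weyl's inequality gives $|y|\le C\sqrt N$. From $VG=I+zG-ZG$ and the assumption on $\mathsf c$, the $L^4$ norm of $\|DG\|_{\rm HS}$ is at most $C\epsilon L^{1/2}$. Finally, $|\operatorname{Im}\zeta|\le\|DG\|_{\rm HS}\|G\|_{\rm HS}$ and $|\nabla\zeta|\le C\|DG\|_{\rm HS}$. Since $\mathbb E\operatorname{Re}\zeta=0$, it follows that $\|\zeta\|_4\le C\epsilon L$.

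*The matrix $B$ is small near $y$.* Let $Q=\|GBG^*\|_{\rm HS}^2=\operatorname{Im}\operatorname{Tr}(BGBY)$. Substitute $BG=D+zDG-\dot yG-DZG$; the first term contributes a real trace. Integrate by parts in $Z$, using
$$
\mathbb E\operatorname{Tr}(ZB_1ZB_2)=\operatorname{Tr}B_1\operatorname{Tr}B_2+\operatorname{Tr}B_1^\top B_2
$$
for deterministic $B_1,B_2$. The result is
$$
\mathbb EQ=\operatorname{Im}\mathbb E\big[\Omega\operatorname{Tr}(DGBY)+\zeta\operatorname{Tr}(GBY)+\operatorname{Tr}(G^2BYD)+\operatorname{Tr}(GBYGD)\big].
$$
The second trace is at most $Q^{1/2}\|G\|_{\rm HS}$ in modulus, and the other three are at most $Q^{1/2}\|DG\|_{\rm HS}$. Hölder's inequality gives $(\mathbb EQ)^{1/2}\le C\epsilon L^{3/2}$.

Now $|B^{jk}|\le Q^{1/2}|\lambda_j-z||\lambda_k-z|$. For indices occurring in $\Phi$, Gaussian concentration gives $|\lambda_j-z|\le4L$ w.v.h.p. Thus $\|B^{jk}\|_2\le C\epsilon L^{7/2}$, including the case $j=k$. The same computation with $D$ replaced by $I$, $\epsilon$ by $1$ and $\dot y$ by $\mathbb E\operatorname{Re}\operatorname{Tr}G$ gives $\|V^{jk}\|_2\le CL^{7/2}$ for $j\ne k$. By $(*)$, we conclude that $|d\Phi/d\alpha|\le C\epsilon L^7$.

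*The bounds persist.* First, $\frac d{d\alpha}(\mathbb E\lambda_j-y)=\mathbb EB^{jj}=\mathrm O(\epsilon L^{7/2})$. Second, $VG^2=G+zG^2-ZG^2$ and another integration by parts give
$$
\frac d{d\alpha}\mathbb E\Omega=\dot y-\mathbb E\operatorname{Tr}BG^2=-\mathbb E\big[(1+\operatorname{Tr}G^2)\zeta+\Omega\operatorname{Tr}DG^2+2\operatorname{Tr}DG^3\big]=\mathrm O(\epsilon L^2).
$$
Both derivatives are $\mathrm o(1)$, so the level $2L$ is not reached on $[0,1]$. ∎

Part (ii) of the next lemma uses a gap monotonicity known from Mangoubi and Vishnoi (2023) and Aggarwal and Huang (2023), which we recover from (S.10). For the log-concavity of gaps, see also Johnston (2026).

**Lemma S.3.** *(i) The density of $\log\mathbb T_W(a,b)$ is at most $2$.*

*(ii) Let $g=\lambda_j(W)-\lambda_{j+1}(W)$ with $j\le n/4$. Then $\mathbb P(g\le\delta\,\mathbb Eg)\le C\delta$ for all $\delta>0$. For every $\xi>0$, we have $\mathbb Eg\ge n^{-\xi}\Delta_j$ for large $n$.*

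*Proof.* (i) Let $g=\lambda_b-\lambda_{b+1}$. Condition on the midpoint $\bar\lambda$ of these two eigenvalues and on all the others. The conditional density $\mathsf f(g)$ is proportional to $g\,e^{-ng^2/8}\prod_{l\ne b,b+1}\{(\bar\lambda-\lambda_l)^2-g^2/4\}$ on an interval starting at $0$. So $\mathsf f(g)/g$ is nonincreasing, and $1\ge\int_0^g\mathsf f\ge g\mathsf f(g)/2$. Hence $\log g$ has conditional density at most $2$. The claim follows because $\log\mathbb T_W=\log(\lambda_a-\bar\lambda-g/2)-\log g$ has slope at most $-1$ in $\log g$.

(ii) The ordered eigenvalues have a log-concave joint density, and $g$ is a linear function of them. The first claim is the degree-one case of the inequality of Carbery and Wright (2001).

For the second, let $k=\lceil n^\xi\rceil$ with $\xi$ small, and let $0\le l<k$. Let $V$ be diagonal with $l$ entries $1$, $n$ entries $0$ and $k-l$ entries $-1$. By (S.10), every expected gap of $sV+Z$ is nondecreasing in $s\ge0$. As $s\to\infty$, the gap of index $j+l$ converges to the gap of index $j$ of the middle block of $Z$, and it is dominated by $2\|Z\|$. Summing over $l$ and using (S.1) in dimension $n+k$ gives
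$$
k\sqrt n\,\mathbb Eg\ge\mathbb E\{\lambda_j(Z)-\lambda_{j+k}(Z)\}\ge ck\sqrt n\,\Delta_{j+k}.
$$
Since $\Delta_{j+k}\ge ck^{-1/3}\Delta_j$, the claim follows. ∎

#### The local law

The remaining lemmas use the recursive moment method and fourth-cumulant correction of Lee and Schnelli (2018), the isotropic formulation of He, Knowles and Rosenthal (2018), and the stability ideas of Ajanki, Erdős and Krüger (2017a). The additional observation is that the columns of $R$ have norm at most $\sqrt p$, however large its norm and rank are.

We assume $d\ge n^{\tau/3}$ and consider slightly more general matrices $R+H$. The entries of $H$ are centered and independent up to symmetry, with $\mathbb E|H_{ij}|^k\le C_k/(nq^{k-2})$ for $k\ge2$. Their off-diagonal variances are $S_{ij}-s/n$ for some $0\le s\le n^{-1/4}$. From now on, $S$ denotes this shifted profile, $S_l$ its $l$-th column, and $S^0$ the original profile. The matrix $R$ is deterministic and symmetric, $\|R\|\le n$, and $M_0=(R-[1/x])^{-1}$ satisfies
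$$
\|M_0\|\le C,\qquad \max_i\|M_0Re_i\|\le C\sqrt{p\wedge\mu}.\tag{S.12}
$$
The matrices $X_s$ and $V_s$ are of this form. Indeed, $\|R-P/q\|\le n^{-1/2}$, so (C3) bounds $M_0$, and hence also $M_0R=I+M_0[1/x]$. Moreover, $\|Re_i\|\le\sqrt p$ and $\|R(I-\Pi)\|\le n^{-1/2}$, so (C4) gives the second bound.

For $\omega\in\mathbb C^n$ and a real vector $\mathbf k$ with $\|\mathbf k\|_\infty\le C/d$, put
$$
M(\omega)=(R-[\omega])^{-1},\qquad \mathcal F(\omega)=\omega-S\operatorname{dg}M(\omega)-\mathbf k .
$$

**Lemma S.4.** *Let $\mu$ be small. The following holds with radii and constants independent of $\mu$. There are a real $E_*=E_0+\mathrm O(\sqrt\mu)$ and a holomorphic curve $\omega(u)$ near $1/x$, defined on a disc about $0$ and real for real $u$, such that*
$$
\mathcal F(\omega(u))=(E_*+u^2)\mathbf 1,\qquad \omega_i'(0)\asymp1 .
$$
*Near $\omega(0)$ there is a Lipschitz function $\hat\omega\mapsto\hat u$ that equals $u$ at $\omega(u)$. There is also a vector $\mathbf l$ with $\|\mathbf l\|_1\le C$ and $\mathbf l^\top D\mathcal F(\omega(0))=0$. For $z$ near $E_*$ and $e=\mathcal F(\hat\omega)-z\mathbf 1$,*
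$$
\|\hat\omega-\omega(\hat u)\|_\infty\le C\|e\|_\infty,\qquad |E_*+\hat u^2-z-\mathbf l^\top e|\le C\|e\|_\infty(|\hat u|+\|e\|_\infty).\tag{S.13}
$$

*Proof.* On a fixed $\ell^\infty$ ball about $1/x$, a Neumann series extends (S.12) to $M(\omega)$. The identity
$$
M(\omega)=-[1/\omega]+M(\omega)R[1/\omega]\tag{S.14}
$$
shows that $\mathcal F$ is within $\mathrm O(\sqrt\mu)$ of $\mathcal F_0(\omega)=\omega+S^0(1/\omega)$. By Cauchy's estimates, so are its derivatives on a smaller ball.

By (3.1), $\mathcal F_0(1/x)=E_0\mathbf 1$, and $D\mathcal F_0(1/x)=I-S^0[x^2]$ has a positive right null vector $\mathbf r$. Since $nS^0_{ij}\asymp1$, we may take $\mathbf r_i\asymp1$. A left null vector is $\mathbf l_0=x^2\mathbf r/n$; normalize so that $\mathbf l_0^\top\mathbf r=1$. The stochastic matrix $[\mathbf r]^{-1}S^0[x^2\mathbf r]$ has entries at least $c/n$, so it contracts oscillations by a factor $1-c$. Hence the map
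$$
(\omega,z)\mapsto(e,y)=\big(\mathcal F(\omega)-z\mathbf 1,\ \mathbf l_0^\top(\omega-1/x)\big)
$$
has a derivative at $(1/x,E_0)$ whose inverse is bounded in $\ell^\infty$. For small $\mu$, the map has a holomorphic inverse $(\omega(e,y),z(e,y))$ on a fixed ball about $0$.

For $\mathcal F_0$, Taylor expansion gives
$$
\omega(0,y)=1/x+y\mathbf r+\mathrm O(y^2),\qquad z(0,y)=E_0+\frac{\mathbf l_0^\top S^0(x^3\mathbf r^2)}{\mathbf l_0^\top\mathbf 1}\,y^2+\mathrm O(y^3).
$$
The quadratic coefficient is positive and of order one. For $\mathcal F$, therefore, $z(0,\cdot)$ has a real nondegenerate critical point $y_*=\mathrm O(\sqrt\mu)$. Define $E_*$ and the coordinate $u(y)$ by $z(0,y)=E_*+u(y)^2$, with $u(y_*)=0$ and $u'(y_*)>0$. This gives the curve, and $\hat u=u(y(\hat\omega))$.

Put $\mathbf l=-\nabla_ez(0,y_*)$. Then (S.13) is Taylor's formula in $e$. Differentiating $z(\mathcal F(\omega)-E_*\mathbf 1,y(\omega))=E_*$ at $\omega(0)$ gives $\mathbf l^\top D\mathcal F=0$. ∎

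The construction also shows that a change of $\mathcal F$ of size $\mathrm O(s)$ changes $E_*$ and $\omega(\cdot)$ by $\mathrm O(s)$. Let $m^\circ=\operatorname{dg}M(\omega(0))$ be computed with $\mathbf k=0$. We now fix
$$
\mathbf k_i=\sum_{j\ne i}\kappa^{(4)}_{ij}\,m_i^\circ(m_j^\circ)^2,
$$
where $\kappa^{(k)}_{ij}$ is the $k$-th cumulant of $H_{ij}$. Let $r>0$ be a small constant independent of $\mu$. For any fixed $\xi>0$, set
$$
\mathbf D=\{z=E+i\eta:\ |E-E_*|\le r,\ n^{-1+\xi}\le\eta\le r\},
$$
and let $\mathbf D'$ be the part of $\mathbf D$ with $|E-E_*|\le r/2$. For $z\in\mathbf D$, take $u=\sqrt{z-E_*}$ in the first quadrant, and write $\omega=\omega(u)$ and $M=M(\omega)$. Define
$$
G=(R+H-z)^{-1},\qquad g=\operatorname{dg}G,\qquad \hat\omega=z\mathbf 1+Sg+\mathbf k,\qquad \hat M=M(\hat\omega),
$$
$$
\delta=\hat\omega-\omega=S\operatorname{dg}(G-M),\qquad \mathcal D=(H+[Sg+\mathbf k])G=I-(R-[\hat\omega])G .
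$$
The error in (S.13) is then $e=S\operatorname{dg}(G-\hat M)$.

Call a deterministic vector *small* if its norm is $\mathrm O(\sqrt p)$. Call it *admissible* if it is a small vector plus a bounded multiple of a coordinate vector; then $\|v\|_1\le Cq$. Call a deterministic matrix *admissible* if its norm is bounded and the columns of its off-diagonal part are small. Admissible matrices are closed under products and preserve both classes of vectors. By (S.14), $M$ is admissible.

We use the cumulant expansion
$$
\mathbb E\,H_{ij}F=\sum_{k=1}^{k_0}\frac{\kappa_{ij}^{(k+1)}}{k!}\,\mathbb E\,\partial_{ij}^kF+\text{remainder},\qquad |\kappa^{(k+1)}_{ij}|\le\frac{C_k}{nq^{k-1}}.\tag{S.15}
$$
Up to a negligible tail, the remainder is at most $C\,\mathbb E|H_{ij}|^{k_0+2}$ times the expected supremum of $|\partial_{ij}^{k_0+1}F|$ over entry values of size at most $n^\xi/q$ (Hwang et al., 2020, Lemma 3.1). Below, bounds on $G_{vw}$ persist under such a change by the resolvent expansion. The remainder is therefore negligible for large fixed $k_0$.

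**Lemma S.5.** *Let $z\in\mathbf D$. Suppose that $G_{vw}\prec\phi$ and $\|Gv\|\prec\sqrt n\,\Psi$ for all admissible $v,w$, where $1\le\phi\le q^{c}$ with $c$ small, and $n^{-1/2}\le\Psi\le1$. If $v$, $Rv$ and $w$ are admissible, then*
$$
\mathcal D_{vw}\prec\phi^C(\Psi+1/q).
$$
*Suppose also that $\phi=1$ and that $G_{v'w'}\prec\Gamma$ for all small $v'$ and admissible $w'$, where $\Psi\le\Gamma\le1$. If $v$ and $Rv$ are small, then $\mathcal D_{vw}\prec\Psi+\Gamma/q+1/d$.*

*Proof.* First let $\phi=1$. We treat both claims together, with $\Gamma=1$ for the first, and put $\mathcal E=\Psi+\Gamma/q+1/d$. With $v^0=(R-z-[\mathbf k])v$ and $v^l=[nS_l]v$,
$$
\mathcal Z:=\mathcal D_{vw}=v^\top w-G_{v^0w}+\frac1n\sum_lG_{ll}G_{v^lw}.
$$
Let $y_i=|G_{iw}|+|G_{iv^0}|+n^{-1}\sum_l|G_{iv^l}|+\Psi$. Then $y_i\prec1$, $\sum_iy_i^2\prec n\Psi^2$ and $\sum_i|v_i|y_i\prec q\mathcal E$. For $k\ge1$, differentiation gives
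$$
\partial_{ij}\mathcal Z\prec y_iy_j,\qquad \partial_{ij}^k\mathcal Z\prec\min(y_i+y_j,\Gamma),\qquad \partial_{ij}^kG_{jw}\prec y_i+y_j .
$$

In $\mathbb E|\mathcal Z|^{2D}$, write one factor as $\sum_{i,j}v_iH_{ij}G_{jw}+\sum_iv_i(Sg+\mathbf k)_iG_{iw}$, and apply (S.15). Consider a term with $k$ derivatives, in which $m$ of the other factors are differentiated. It suffices to bound its coefficient by $\mathrm O_\prec(\mathcal E^{m+1})$. Young's inequality then gives $\mathbb E|\mathcal Z|^{2D}\prec\mathcal E^{2D}$ for every $D$.

For $k=1$ and $m=0$, the term with $G_{jj}G_{iw}$ cancels the one with $Sg$. The other term is $-n^{-1}\sum_jG_{jv^j}G_{jw}\prec\Psi$, and the term with $\mathbf k$ is $\mathrm O_\prec(1/d)$. For $k=m=1$, summing first over $i$ gives $\sum_iv_i^j\partial_{ij}\mathcal Z\prec y_j$, so the coefficient is $\mathrm O_\prec(\Psi^2)$. The corrections from $i=j$ are $\mathrm O_\prec(\Psi/\sqrt n)$.

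For $k\ge2$, we sum against the weight $|v_i|/(nq^{k-1})$. The product of the differentiated factors and the factor coming from $G_{jw}$ is bounded as follows.

| Case | Product | Coefficient |
|---|---|---|
| $m\le k-2$ | $(y_i+y_j)\Gamma^m$ | $q^{2-k}\mathcal E\,\Gamma^m$ |
| $m=k-1$ | $y_j(y_i+y_j)\Gamma^{m-1}$ | $q^{2-k}\mathcal E\Psi\,\Gamma^{m-1}$ |
| $m=k$ | $y_iy_j^2\,\Gamma^{m-1}$ | $q^{2-k}\mathcal E\Psi^2\Gamma^{m-1}$ |

In the second row, either $G_{jw}$ is not differentiated, or every derivative of $\mathcal Z$ is of first order. Each coefficient is at most $\mathcal E^{m+1}$.

For general $\phi$, a term acquires a factor $\phi^{C(k+1)}$. When $k>m+2$, the unused factor $q^{-(k-m-2)}$ reduces this to $\phi^{C'(m+1)}$. ∎

**Lemma S.6.** *There is $c=c(\xi)>0$ such that $(G-M)_{vw}\prec n^{-c}$ on $\mathbf D$ for admissible $v,w$. For real admissible $v$, $|E-E_*|\le r/2$ and all $\eta>0$,*
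$$
\eta\|Gv\|^2=\operatorname{Im}G_{vv}\prec\operatorname{Im}\langle G\rangle+\eta.\tag{S.16}
$$

*Proof.* We first record two facts. The first is that $G-\hat M=-\hat M\mathcal D$ and $\hat M=M+M[\delta]\hat M$ give
$$
G-\hat M=-\sum_{k<k_0}(M[\delta])^kM\mathcal D+(M[\delta])^{k_0}(G-\hat M),\qquad [\delta]=\frac1n\sum_l(G-M)_{ll}[nS_l].\tag{S.17}
$$
If $\Lambda_0:=\max_l|(G-M)_{ll}|\le n^{-c}$, the last term is negligible for large fixed $k_0$. The $k$-th term is an average of matrices $BM\mathcal D$ over polynomially many admissible $B$, with coefficients at most $\Lambda_0^k$. Here $B^\top$ is admissible too. Lemma S.5 applies to these terms, because $RM=I+[\omega]M$.

The second fact is a dichotomy. Along a vertical segment traversed downwards, suppose that $|\hat u^2-u^2|\le\epsilon(|u|+\epsilon)$, with $\epsilon$ continuous and nondecreasing, and that $|\hat u-u|<|u|$ at the top. Then $|\hat u-u|\le C\epsilon$ throughout. Indeed, $\min_\pm|\hat u\pm u|\le C'\epsilon$. The two alternatives are separated while $|u|>C'\epsilon$. Since $|u|$ decreases, either alternative suffices afterwards.

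*The line $\eta=r$.* Resampling one row of $H$ changes each $\hat\omega_i$ by $\mathrm O(1/n)$. By McDiarmid's inequality, $\hat\omega-\omega^1\prec n^{-1/2}$, where $\omega^1=\mathbb E\hat\omega$. The matrix $M^1=M(\omega^1)$ is bounded because $\operatorname{Im}\omega^1\ge r$. It is admissible by (S.12), (S.14) and the resolvent identity. From $G=M^1-M^1\mathcal D+M^1[\hat\omega-\omega^1]G$ and Lemma S.5, we get $(G-M^1)_{vw}\prec1/q$. Therefore
$$
\omega^1-\omega=S\operatorname{dg}(M^1[\omega^1-\omega]M)+\mathrm O_\prec(1/q).
$$
Let $\mathsf d=\max_i|\omega_i^1-\omega_i|/(\operatorname{Im}\omega_i^1\operatorname{Im}\omega_i)^{1/2}$, noting that $\operatorname{Im}\omega_i\asymp\operatorname{Im}u>0$. We have $\operatorname{Im}M_{jj}=\sum_l|M_{jl}|^2\operatorname{Im}\omega_l$ and $S\operatorname{Im}\operatorname{dg}M=\operatorname{Im}\omega-r\mathbf 1$. The same identities hold for $M^1$, the second up to $\mathrm O_\prec(1/q)$. The Cauchy–Schwarz inequality gives $\mathsf d\le(1-c)\mathsf d+\mathrm O_\prec(1/q)$. Hence $(G-M)_{vw}\prec1/q$ on this line.

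*Lowering $\eta$.* Suppose that the claim holds for $\eta\ge\eta_1$, and let $\phi$ be a sufficiently small power of $n$. The function $\eta\operatorname{Im}G_{vv}$ increases in $\eta$, and $|\partial_\eta G_{vw}|\le\|Gv\|\|Gw\|$. So for $z\in\mathbf D$ with $\eta\ge\eta_1/\phi$, Lemma S.5 applies with $\Psi^2=\phi/(n\eta)$. It gives $\mathcal D_{vw}\prec n^{-4c}$ for a small $c$.

Thus, w.v.h.p., the following holds at every such $z$ with $\Lambda_0\le n^{-c}$. By (S.17), the entries of $G-\hat M$ and of $e$ are $\mathrm O(n^{-3c})$. By (S.13), $|\hat u^2-u^2|\le Cn^{-3c}$. The dichotomy then gives $\|\hat M-M\|\le Cn^{-3c/2}$, so $\Lambda_0\le Cn^{-3c/2}$. By continuity in $\eta$, $\Lambda_0$ never reaches $n^{-c}$, and (S.17) gives the claim for general $v,w$. A bounded number of such steps covers $\mathbf D$.

Taking $\eta=n^{-1+\xi}$ shows that $(v^\top u_j)^2\prec1/n$ for every eigenvector with $|\lambda_j-E_*|\le r$. The spectral decomposition gives (S.16). ∎

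Put $\varepsilon=1/(n\eta)+\varphi$.

**Lemma S.7.** *Let $z\in\mathbf D'$. Suppose that $\langle B(G-M)\rangle\prec\theta$ for all admissible $B$, where $\varepsilon\le\theta\le n^{-c}$. Put $\beta=|u|+\theta$, and suppose that $\operatorname{Im}\langle G\rangle\prec J$ with $\eta\le J\le\beta$. Let $\chi=J/(n\eta)+\beta\varphi$. Then, for admissible $B$,*
$$
\langle B(G-\hat M)\rangle\prec\sqrt{\varepsilon\chi},\qquad \hat u^2-u^2\prec\sqrt{\beta\varepsilon\chi},\qquad (G-M)_{ii}\prec\beta+1/q .
$$

*Proof.* Put $\Psi^2=J/(n\eta)$ and $\Lambda=\Psi+\theta+1/q$. We will use
$$
\chi\le\beta\varepsilon,\qquad\Psi\le\beta,\qquad\Lambda^2\le C\beta,\qquad\Psi/q\le C\varepsilon,\qquad\Lambda\Psi/q\le C\chi .
$$
By (S.16), $\|Gv\|\prec\sqrt n\,\Psi$, and by hypothesis $\|\delta\|_\infty\prec\theta$. Lemma S.5 and (S.17) give $(G-M)_{vw}\prec\Lambda$, which contains the third claim. A second application, with $\Gamma=1\wedge(\sqrt p+\Lambda)$, gives
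$$
G_{vw}\prec\sqrt p+\beta\qquad\text{for small }v\text{ and admissible }w.\tag{S.18}
$$
We also use that an average $n^{-1}\sum_ja_je_j$ with bounded deterministic $a_j$ is $q^{-1}$ times a small vector.

Let $\mathcal Z=\langle BM\mathcal D\rangle=\langle B(M-G+M[\delta]G)\rangle$ and $U=GBM$. Then
$$
\partial_{ij}\mathcal Z=\langle\tilde B\,\partial_{ij}G\rangle,\qquad \tilde B=-B+BM[\delta]+[S\operatorname{dg}U].
$$
In general $\|\tilde B\|\prec1$. For $B=[nS\mathbf l]$, the null relation of Lemma S.4 says that $B=[S\operatorname{dg}(MBM)]$ at $u=0$, so $\|\tilde B\|\prec\beta$. Let $\beta'$ be $1$ or $\beta$ accordingly. Higher derivatives produce, in addition, products of a derivative of $\delta$ and an averaged derivative of $G$, which are $\mathrm O_\prec(\Psi^4)$. Using $\|G\tilde BG\|_{\rm HS}\le\|\tilde B\|\|G\|_{\rm HS}/\eta$, we obtain
$$
\partial_{ij}^k\mathcal Z\prec\beta'\Psi^2\quad(k\ge1),\qquad \Big(\frac1{n^2}\sum_{i,j}|\partial_{ij}\mathcal Z|^2\Big)^{1/2}\prec\beta'\Psi\varepsilon.\tag{S.19}
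$$
The entries of $G$ and $U$ are $\mathrm O_\prec(1)$, and their root mean squares are $\mathrm O_\prec(\Psi)$.

We claim that $\mathcal Z\prec\mathcal E:=\sqrt{\beta'\varepsilon\chi}$. Write one factor of $|\mathcal Z|^{2D}$ as $n^{-1}\sum_{i,j}H_{ij}U_{ji}+n^{-1}\sum_i(Sg+\mathbf k)_iU_{ii}$, and expand with $k$ and $m$ as in Lemma S.5. A term of order $k$ is $q^{1-k}$ times an average over $(i,j)$ with bounded deterministic weights. The pairs $i=j$ contribute $\mathrm O_\prec(n^{-1}(\beta'\Psi^2)^m)$, which is within the bounds below.

*Terms with $m=0$.* We show that their sum is $\mathrm O_\prec(\chi)$.

- For $k=1$, the term $G_{jj}U_{ii}$ cancels the one with $Sg$. The term $G_{ji}U_{ji}$ gives $\Psi^2$.
- For $k=2$, the monomials are $G_{ji}^2U_{ji}$, $G_{ji}G_{jj}U_{ii}$ and $G_{ii}G_{jj}U_{ji}$. The first gives $\Psi^2$. In the others, replacing $G_{jj}$ by $M_{jj}$ costs $\Lambda\Psi/q$. Averaging over $j$ and using (S.18) then gives $(\sqrt p+\beta)/d\le2\beta\varphi$.
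- For $k=3$, monomials with an off-diagonal factor give $\Psi/d$. The remaining term is $-n^{-1}\sum_{i\ne j}\kappa_{ij}^{(4)}G_{ii}G_{jj}^2U_{ii}$. Expand it, and the term with $\mathbf k$, about $G=M$. The constant terms cancel up to $\mathrm O(\beta/d)$, since $M_{ii}=m_i^\circ+\mathrm O(\beta)$. The linear terms are $\mathrm O_\prec(\theta/d)$ by hypothesis, and the rest is $\mathrm O_\prec(\Lambda^2/d)$.
- For $k=4$, every monomial has an off-diagonal factor, which gives $\Psi/q^3$. For $k\ge5$ the bound is $d^{-2}$.

*Terms with $m\ge1$.* We show that they are $\mathrm O_\prec(\mathcal E^2(\beta'\Psi^2)^{m-1})$.

- For $k=1$, the Cauchy–Schwarz inequality and (S.19) give $\beta'\varepsilon\Psi^2$.
- For $k=2$, terms containing $U_{ji}$ give $(\Psi/q)(\beta'\Psi^2)^m$. The only other term is $G_{jj}U_{ii}\partial_{ij}\mathcal Z$, possibly with $\mathcal Z$ conjugated. Replacing $G_{jj}$ by $M_{jj}$ costs $\beta'\varepsilon\Lambda\Psi/q$. Averaging over $j$ then gives at most $C(nd)^{-1}\|Ge_i\|\|\tilde B\|\|Gv\|$ with $v$ small. This is $\mathrm O_\prec(\beta'\Psi^2/d)$.
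- For $k\ge3$, the bound is $(\beta'\Psi^2)^m/d$.

Since $\Psi^2\le\chi\le C\mathcal E$, every coefficient is $\mathrm O_\prec(\mathcal E^{m+1})$. The claim follows.

By (S.17),
$$
\langle B(G-\hat M)\rangle=-\langle BM\mathcal D\rangle+\mathrm O_\prec(\Lambda\sqrt{\varepsilon\chi}).
$$
This proves the first assertion, and so $\|e\|_\infty\prec\sqrt{\varepsilon\chi}$. With $B=[nS\mathbf l]$ it gives $\mathbf l^\top e\prec\sqrt{\beta\varepsilon\chi}$. As $\hat u\prec\beta$, the second assertion follows from (S.13). ∎

**Lemma S.8.** *On $\mathbf D'$, we have $\langle G-M\rangle\prec\varepsilon$ and $(G-M)_{ii}\prec|u|+\varepsilon+1/q$. For every $\xi>0$, w.v.h.p. there is no eigenvalue in $[E_*+n^\xi(n^{-2/3}+\varphi^2),\,E_*+r/2]$.*

*Proof.* By Lemma S.6, the hypothesis of Lemma S.7 holds with $\theta=\max(n^{-c},\varepsilon)$. Since $\operatorname{Im}\langle M\rangle\le C\operatorname{Im}u$, we may take $J=\beta$. Then $\hat u^2-u^2\prec(|u|+\theta)\varepsilon$, and the dichotomy gives $\hat u-u\prec\sqrt{\theta\varepsilon}$. By (S.13),
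$$
\langle B(G-M)\rangle\prec|\hat u-u|+\sqrt{\varepsilon\chi}.\tag{S.20}
$$
So $\theta$ can be replaced by $\sqrt{\theta\varepsilon}$. Iteration yields $\theta=\varepsilon$ and $\hat u-u\prec\varepsilon$, which proves the first two claims.

For $E$ in the stated interval, put $\kappa=E-E_*$ and choose $\eta$ by $1/(n\eta)=n^{-\xi/4}\sqrt\kappa$. Then
$$
\varepsilon\asymp\frac1{n\eta},\qquad\varphi\le n^{-\xi/4}\varepsilon,\qquad\beta\asymp\sqrt\kappa,\qquad\operatorname{Im}\langle M\rangle\le\frac{C\eta}{\sqrt\kappa}\le Cn^{-\xi}\varepsilon .
$$
We may now take $J=\varepsilon$, so that $\chi\le Cn^{-\xi/4}\beta\varepsilon$. As $|\hat u+u|\asymp\beta$, Lemma S.7 and (S.20) give $\operatorname{Im}\langle G\rangle\prec n^{-\xi/8}/(n\eta)$. An eigenvalue at $E$ would force $\operatorname{Im}\langle G\rangle\ge1/(n\eta)$. ∎

Define $\varrho(E_*-y^2)=\pi^{-1}\operatorname{Im}\langle M(\omega(iy))\rangle$ for small $y\ge0$, and $\varrho=0$ to the right of $E_*$. The right side is odd and analytic in $y$. Its derivative at $0$ is $(\pi n)^{-1}\sum_i(M^2)_{ii}\omega_i'(0)\asymp1$. Hence $(\int_E^{E_*}\varrho)^{2/3}$ extends holomorphically through $E_*$, with derivative of order $-1$. The same is true for the semicircle density $\varrho_{\rm sc}$ at $2$. We can therefore define $\Upsilon$ near $2$ by
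$$
\int_{\Upsilon(\gamma)}^{E_*}\varrho=\int_\gamma^2\varrho_{\rm sc}.
$$

**Lemma S.9.** *For $X_s$ and $V_s$, the map $\Upsilon$ is holomorphic and bounded on a fixed disc about $2$. It satisfies $\Upsilon'\asymp1$ on the real diameter, and it differs by $\mathrm O(s)$ from the map for $X_0$. There is $c_0>0$ such that:*

1. *(i) w.v.h.p., $\lambda_{\mathsf K_+}\ge E_*+c_0$ and $\nu_1\le E_*+n^\xi(n^{-2/3}+\varphi^2)$, for every $\xi>0$;*
2. *(ii) for all intervals $I\subset[E_*-r/2,E_*+r/2]$, we have $\#\{k:\lambda_k\in I\}-n\int_I\varrho\prec1+n\varphi|I|$;*
3. *(iii) for $1\le j\le c_0n$, we have $\nu_j-\Upsilon(\gamma_j)\prec\Delta_j+\varphi\rho_j+\varphi^2$.*

*Proof.* The properties of $\Upsilon$ follow from its construction and the comment after Lemma S.4.

(i) We count outliers by a continuous deformation, as in Alt et al. (2020). First consider $X_0$. Its noise $H$ has independent centered entries bounded by $1/q$, with variances at most $1/n$. For such a matrix, the sharp concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2) gives, w.v.h.p.,
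$$
\|H\|\le\|H_{\rm free}\|+C(n^{-1/4}+q^{-1/3})\log^2n .
$$
The formula of Lehner (1999) states that $\|H_{\rm free}\|=\inf_{Y}\lambda_1(Y^{-1}+\mathbb EHYH)$, over positive definite $Y$. Taking $Y=[x]$, we get $\|H\|\le E_0+\mathrm o(1)$.

The matrix $\Theta'=[x]^{1/2}R[x]^{1/2}$ is within $\mathrm O(n^{-1/2})$ of $\Theta$. For $\alpha\in[0,1]$ and a large constant $C_1$, let $f_\alpha(\lambda)=(1+C_1\alpha)\lambda$ for $\lambda>1$, and $f_\alpha(\lambda)=(1-\alpha)\lambda$ otherwise. Put $R_\alpha=[x]^{-1/2}f_\alpha(\Theta')[x]^{-1/2}$. On the spectrum of $\Theta'$,
$$
|f_\alpha-1|\ge\tau/2,\qquad |f_\alpha/(f_\alpha-1)|\le|\lambda/(\lambda-1)| .
$$
So (S.12) holds uniformly for $R_\alpha$. For small $\mu$, Lemma S.8 and a net in $\alpha$ show that w.v.h.p. no $R_\alpha+H$ has an eigenvalue in $[E_0+r/8,E_0+r/4]$. The number of eigenvalues above this interval is thus constant in $\alpha$.

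The matrix $R_1$ is positive semidefinite of rank $\mathsf K_+$, and its nonzero eigenvalues exceed $C_1\tau$. By Weyl's inequality, the number is $\mathsf K_+$. The same count holds for $X_s$ and $V_s$, which are within $\mathrm O_\prec(\sqrt s)$ of $X_0$ by the matrix Bernstein inequality. Lemma S.8 now gives (i).

(ii) Let $\eta_1=n^{-1+\xi}$. Since $\operatorname{Im}\langle G\rangle\prec1$ on $\mathbf D$, the count equals $\frac n\pi\int_I\operatorname{Im}\langle G(E+i\eta_1)\rangle\,dE+\mathrm O_\prec(n\eta_1)$. The same formula with $M$ in place of $G$ holds for $n\int_I\varrho$. Deform the integral of $\langle G-M\rangle$ to the other three sides of the rectangle of height $\max(|I|,\eta_1)$. Lemma S.8 bounds it by $\mathrm O_\prec(n^{-1}+\varphi|I|)$. As $\xi$ is arbitrary, (ii) follows.

(iii) By (i) and (ii), for $E_*-r/2\le E\le E_*$,
$$
\#\{j\ge1:\nu_j\ge E\}-n\int_E^{E_*}\varrho\prec1+n\varphi^3+n\varphi(E_*-E).
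$$
Let $w=n^\xi(\Delta_j+\varphi\rho_j+\varphi^2)$. At $E=\Upsilon(\gamma_j)\pm w\le E_*$, the integral term differs from $j$ by an amount of order $nw(\rho_j+\sqrt w)$. This exceeds the error by a power of $n$, which locates $\nu_j$. If instead $\Upsilon(\gamma_j)+w>E_*$, then $w\ge c\rho_j^2\ge cn^{-2/3}$, and the upper bound follows from (i). ∎

## S.2 Some further remarks

**Remark S.1 (a criterion for (C2)).** Here $S$ is the original profile. If it has equal row sums, then $x$ is constant and bounded. More generally, assume (C1), and suppose that there are $c>0$ and $\delta_n\to0$ with the following property. For every $i$ and every $\delta\in[\delta_n,1]$, at least $c\delta n$ nodes $j$ satisfy $\sqrt n\|S_i-S_j\|\le\delta$. Then $\max_ix_i$ is bounded.

To see this, note that $S_{ij}\ge\tau^2/n$ and (3.1) give $\|x\|^2\le n/\tau^2$. For the nodes $j$ above, it follows that $|1/x_i-1/x_j|\le\delta/\tau$. If $x_i\ge1$, take $\delta=\max(\delta_n,1/x_i)$. Then $c\delta n$ coordinates of $x$ are at least $\tau/(2\delta)$, which forces $\delta\ge c\tau^4/4$. So $x_i\le4/(c\tau^4)$ for large $n$.

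The criterion covers finitely many membership types with positive proportions, and balanced planted partitions with $\mathsf K\to\infty$. It continues to hold, with probability tending to one, under independent degree parameters drawn from a fixed finite mixture of atoms and uniform laws supported in a compact subset of $(0,\infty)$.

**Remark S.2 (a hub destroys the null limit).** Let $P=p_0ww^\top$, with $w=(9,1,\dots,1)^\top$ and $p_0=n^{-1/4}$. Take $\mathsf K_0=\mathsf K=1$ and a fixed $\mathsf K_{\max}\ge2$. The entries of $P$ are comparable, and (1.2) holds.

Put $d_0=np_0$. Deleting node $1$ leaves an Erdős–Rényi graph. By interlacing, $\lambda_j(A)/\sqrt{d_0}\to2$ in probability for every fixed $j\ge3$.

Let $h$ be the first column of $A-\mathbb EA$, and put $y=(e_1+h/\|h\|)/\sqrt2$. We have $\|h\|^2/d_0\to9$, and $h$ is independent of the remaining entries. So $y$ is asymptotically orthogonal to $w$, and $y^\top(A-P)y/\sqrt{d_0}\to3$. Compress $A$ to the span of $w$ and $y$, in an orthonormal basis beginning with $w/\|w\|$. The diagonal entries are $(1+\mathrm o_{\mathbb P}(1))d_0$ and $(3+\mathrm o_{\mathbb P}(1))\sqrt{d_0}$, and the off-diagonal entry is $\mathrm O_{\mathbb P}(\sqrt{d_0})$. Hence $\lambda_2(A)\ge(3-\mathrm o_{\mathbb P}(1))\sqrt{d_0}$, and $\mathbb T\to\infty$ in probability under the null hypothesis.
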